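# The price of fixed scores and fixed bins under label shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free wrappers for classifiers are commonly adapted to label shift in their last step. The non-conformity score or the binning is fixed on the source, and only the thresholds or the bin frequencies are reweighted. Podkopaev and Ramdas showed that this restores validity. We determine how informative it can be. With $K$ classes, there is a source on which every fixed score, with arbitrary label-dependent thresholds, needs prediction sets of size $\Omega(K^{2/3})$ for some target on which size two suffices. A suitable score attains this order on every source, whereas two standard scores give $\Theta(K)$ and $\Theta(K^{3/4})$. For calibration, keeping the excess classification error below $\varepsilon$ under all shifts of condition number $\kappa$ takes $\Theta(K^t)$ bins. The integer $t\approx(\kappa-1)(1-\varepsilon)^2/(4\varepsilon)$ is identified exactly, except at the tolerances where it jumps. Both lower bounds hold with unlimited data and known importance weights.

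## 1 Introduction

Consider a classification task with features $X\in\mathcal X$ and labels $Y\in\mathcal Y=\{1,\dots,K\}$. A model is built on a source distribution $P$ and deployed on a target $Q$. Under *label shift*, the two share the laws $P_y$ of $X$ given $Y=y$, while the class proportions move from $p$ to $q$. We assume $p(y)>0$ for all $y$ and write $w(y)=q(y)/p(y)$. If $\pi_y(x)$ is the source posterior, the target posterior is proportional to $w(y)\pi_y(x)$ [2]. For $1\le\kappa<\infty$, the targets of *condition number* at most $\kappa$ form the set
$$\mathcal Q_\kappa=\{q:\ \max_y w(y)\le\kappa\min_y w(y)\}.$$
We let $\mathcal Q_\infty$ be the whole simplex $\Delta_K$.

Building on results for covariate shift [3, 4], Podkopaev and Ramdas [1] adapted conformal prediction and histogram binning to this setting. Their procedures share one design. A summary of $x$, either a score or a bin, is chosen without reference to $q$, and the weights enter afterwards. One summary can then serve many targets. Their guarantees concern coverage and calibration, and the arguments work for any summary. This leaves open how informative the output is when the summary is chosen as well as possible.

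Later work has accounted for error in the estimated weights [5, 6], pooled similar classes [7], and rescaled the score by class-dependent factors [8, 9]. It is known that the smallest prediction sets are level sets of the target posterior [10], and adapting the score to the shift has been seen to help in regression [11]. The lower bounds we know for a fixed score under shift concern identifying or estimating its thresholds [12, 13]. Han et al. [12] remark that the best threshold rule may be larger than the best unrestricted set. For binning, Sun, Song and Hero [14] balance calibration against sharpness in binary problems, including under label shift. Channel quantization [15] studies the information lost by binning under a given prior. We are not aware of earlier results that quantify the cost of using one score, or one multiclass binning, for all label shifts.

In this work we determine both costs. Section 2 finds the worst-case set size of the best fixed score up to a universal constant, jointly in the number of classes, the condition number, the coverage level and the oracle size. Section 3 finds the exponent of $K$ in the number of bins. It also gives a sample size lower bound for recalibration methods that need not use bins.

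## 2 Conformal classification

A prediction set is a measurable map $C(x,u)\subseteq\mathcal Y$, where $u$ is the value of an independent uniform variable $U$. Put
$$\mathrm{size}_q(C)=\mathbb E_Q|C(X,U)|,\qquad \mathrm{err}_q(C)=Q(Y\notin C(X,U)).$$

### 2.1 Threshold rules for a known target

The *oracle size* $S^\star(q)$ is the least $\mathrm{size}_q(C)$ subject to $\mathrm{err}_q(C)\le\alpha$. It is attained by thresholding the target posterior and randomizing at ties [10].

A *score* is any measurable function $r(x,y,u)\in(-\infty,\infty]$. With thresholds $\tau(y)\in[-\infty,\infty]$, it defines
$$C_\tau(x,u)=\{y:\ r(x,y,u)\le\tau(y)\}.\tag{1}$$
The weighted and the label-conditional sets of [1] both have this form. So do the PAC sets of [5] and the clustered sets of [7]. The class-dependent factors of [8, 9] can be absorbed into $\tau$. Define
$$S_r(q,a)=\inf\{\mathbb E\,\mathrm{size}_q(C_\tau):\ \mathbb E\,\mathrm{err}_q(C_\tau)\le a\},$$
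where $\tau$ ranges over all random vectors independent of the test triple $(X,Y,U)$. The thresholds may thus use $P$, $q$ and any amount of data, including labeled target data. If $q$ is known when $r$ is chosen, then $S_r(q,\alpha)=S^\star(q)$ is attainable.

### 2.2 Label-shifted threshold rules

A toy example shows what changes when $r$ comes first. Let the labels be the 44 vertices and 946 edges of a complete graph, so that $K=990$. The feature is a vertex. A vertex label emits itself, and an edge label emits a uniformly chosen endpoint. Target $q^a$ gives mass $0.8$ to vertex $a$ and spreads $0.2$ evenly over the 43 edges at $a$. Predicting $\{a\}$ at $X=a$ and the edge $ab$ at $X=b$ gives 90% coverage with singletons.

Target $q^a$ thus wants the edge $ab$ included at $b$ but not at $a$, and target $q^b$ wants the reverse. Nested sets cannot serve both. For every score there is an $a$ such that, summed over the edges at $a$, the inclusion probabilities at the far endpoints exceed those at $a$ by at most $43/2$ (see (7) below). Coverage of 90% requires the two sums to total at least 43. The expected size is therefore at least $0.9\cdot43/4>9.6$.

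To state the general result, we let the threshold rule miss an extra $\delta\ge0$ of the mass, and define
$$V=\sup_P\ \inf_r\ \sup\{S_r(q,\alpha+\delta):\ q\in\mathcal Q_\kappa,\ S^\star(q)\le s\}.$$
The outer supremum runs over all feature spaces and all sources with $K$ classes. The score may depend on $P$ and on every parameter except $q$.

**Theorem 1.** *Let $K\ge2$, $\kappa\in[1,\infty]$, $s\ge2$, $\alpha\in(0,1/2]$ and $0\le\delta\le\alpha/1000$. Put*
$$R=\min\Big\{K,\ \ \kappa s,\ \ \Big(\frac{K^2s}{\alpha}\Big)^{1/3},\ \ \Big(\frac{Ks}{\delta}\Big)^{1/2}\Big\},$$
*where the last term is infinite if $\delta=0$. Then $R/6400\le V\le2R$.*

Appendices B.2 and B.3 contain the proof. For fixed $\alpha$ and $s$ and equal coverage, the price of a fixed score grows linearly in $\kappa$ until it saturates at $K^{2/3}$. Conceding a small constant amount of coverage lowers the saturation level only to $\sqrt K$.

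The last two terms of $R$ are attained by a likelihood ratio score,
$$r(x,y)=\frac{\sum_z\gamma(z)\,p(x\mid z)}{p(x\mid y)}.\tag{2}$$
The prior $\gamma$ is chosen so that the Neyman–Pearson regions of the $K$ labels overlap little under every class at once. We obtain it from the fixed-point argument that Arrow and Debreu [16] used for market equilibria, with $\gamma$ acting as the price vector.

The usual scores do not attain this order. We consider the posterior score $-\pi_y(x)$ of [10], and the adaptive score of [17],
$$\sum_z\pi_z(x)\mathbf 1\{\pi_z(x)>\pi_y(x)\}+u\,\pi_y(x),$$
which [1] adopts with conditional coverage in mind.

**Proposition 1.** *Fix $\alpha\in(0,1/2]$. Over sources with uniform $p$ and targets with $S^\star(q)\le2$, the supremum of $S_r(q,\alpha)$ is $\Theta(K^{3/4})$ for the posterior score. It is $\Theta(K)$ for the adaptive score, with or without tie-breaking.*

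The worst-case size of the sets in [1] can therefore be improved from order $K$ to order $K^{2/3}$ within the form (1), and no further.

**Tuning the score.** One might also select a temperature or another hyperparameter after seeing the target. Even exponentially many options leave a polynomial gap.

**Proposition 2.** *Let $\alpha\in(0,1/2]$ and let $K$ be sufficiently large. There is a source such that, for every family of at most $e^{K/300}$ scores, some $q$ has $S^\star(q)\le2$ and $S_r(q,\alpha)\ge\lfloor\sqrt K\rfloor/16$ for every $r$ in the family.*

Both propositions are proved in Appendix B.4.

## 3 Calibration

Given a binning $g:\mathcal X\to\{1,\dots,M\}$, the method of [1] computes the source label frequencies in each bin, multiplies them by $w$, and normalizes. A single bin already gives calibration, so we also ask that the output remain useful for classification. The *regret* of a classifier is its error under $Q$ minus the Bayes error under $Q$. Let $\mathrm{reg}_q(g)$ be the least regret among classifiers that depend on $x$ only through $g(x)$. It is attained by the top label of the reweighted histogram when the frequencies and weights are exact.

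### 3.1 Binning for a known target

If $w$ is known in advance, the $K$ bins $g(x)=\arg\max_yw(y)\pi_y(x)$ have zero regret. Their frequencies are also cheap to estimate. Measure the canonical calibration error of $h:\mathcal X\to\Delta_K$ by
$$\mathrm{CE}_P(h)=\mathbb E_P\sum_y\big|P(Y=y\mid h(X))-h_y(X)\big|.$$
A histogram with $K$ bins and $n$ points has $\mathbb E\,\mathrm{CE}_P\le2K/\sqrt n$ for every $P$. With the bins above, its reweighted version has expected regret at most $2\kappa K/\sqrt n$ (Appendix C.3).

### 3.2 Label-shifted binning

Again take 990 labels, now split into 18 blocks of 55. The feature $X=(X_1,\dots,X_{18})$ lists one uniformly drawn label per block, and $Y$ is a uniformly drawn entry of the list. Target $i$ multiplies the weight of block $i$ by 5. Under it, $X_i$ is correct with probability $5/22$, and any other answer with probability at most $1/22$.

To keep the regret within $0.1$ for all 18 targets, the bin must reveal $8.1$ entries of the list on average. By (8) below, this takes more than $5\cdot10^8$ bins. For any one target, 55 bins are enough.

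Let $M(K,\kappa,\varepsilon)$ be the least $M$ such that every source with $K$ classes admits a binning with $M$ bins and $\sup_{q\in\mathcal Q_\kappa}\mathrm{reg}_q(g)\le\varepsilon$. Define
$$\varphi(j)=(1-\varepsilon)j-\frac{\varepsilon j^2}{\kappa-1},\qquad D=\max_{j=0,1,2,\dots}\varphi(j).$$
Completing the square gives
$$0\le\frac{(\kappa-1)(1-\varepsilon)^2}{4\varepsilon}-D=\max_{j\in\mathbb R}\varphi(j)-D\le\frac{\varepsilon}{4(\kappa-1)}.\tag{3}$$

**Theorem 2.** *Fix $\kappa\in(1,\infty)$ and $\varepsilon\in(0,1)$. There are $c_1,c_2>0$, depending only on $(\kappa,\varepsilon)$, such that for all $K\ge2$,*
$$c_1K^{\max\{1,\lceil D\rceil\}}\le M(K,\kappa,\varepsilon)\le c_2K^{\lfloor D\rfloor+1}.$$
*The exponents coincide unless $D$ is a positive integer. The upper bound is attained by applying a partition of $\Delta_K$ to $\pi(x)$.*

See Appendices C.1 and C.2 for the proof. As an instance, $\kappa=5$ and $\varepsilon=0.1$ give $\Theta(K^9)$. The calibration guarantee of [1, Theorem 3] is vacuous unless every bin receives a data point. So although $\kappa$ appears only as a factor in the error bound of [1, Theorem 4], it enters the *exponent* of the sample size once the bins must preserve accuracy.

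The lower bound is a version of the index problem from one-way communication [18]. For the upper bound, a bin records a short random list of labels and their rounded probabilities. Such lists resemble regret-minimizing sets in databases [19]. The main step is to find their exact length.

Avoiding bins does not remove the growth of the exponent. Call a *recalibrator* any possibly randomized map from a predictor $f$ and $n$ i.i.d. labeled source points to a function $h:\mathcal X\to\Delta_K$.

**Theorem 3.** *Suppose $t=\lceil D\rceil\ge2$. There are $\eta,c_3>0$, depending only on $(\kappa,\varepsilon)$, such that any recalibrator with the following two properties on finite feature spaces has $n\ge c_3K^{t/2}$ for all large $K$.*

1. *For every distribution $P$ and every $f$, $\mathbb E\,\mathrm{CE}_P(h)\le\eta$.*
2. *If $f$ is the true source posterior, then for every $q\in\mathcal Q_\kappa$ the classifier $\arg\max_yw(y)h_y(x)$ has expected regret at most $\varepsilon$.*

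Appendix C.3 gives the proof. It hides random signs in the label distribution, in the spirit of the impossibility results of [4]. For comparison, if property 2 is required for one known $w$ only, binning by $\arg\max_yw(y)f_y(x)$ needs $O(K^2)$ points.

## 4 Discussion

Reweighting the last step of a wrapper is enough for validity, but can cost a polynomial factor in set size or sample size. The remedy is to apply the weights to the predictor first, and to form the score or the bins from the reweighted and renormalized probabilities. The validity arguments of [1] still apply if this step does not use the calibration sample. Our results say how much is lost in the worst case without it.

The upper bounds in Theorems 1 and 2 are population statements. They use the true source distribution, and we give no efficient algorithm for the prior in (2). The constants are not optimized. We do not know whether Proposition 2 and Theorem 3 are tight, or what the order of $M$ is when $D$ is a positive integer.

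## References

[1] A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. *UAI*, 2021.

[2] M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 2002.

[3] R. J. Tibshirani, R. F. Barber, E. Candès and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

[4] C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.

[5] W. Si, S. Park, I. Lee, E. Dobriban and O. Bastani. PAC prediction sets under label shift. *ICLR*, 2024.

[6] M. Li, K. Han and Y. Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.

[7] T. Ding, A. Angelopoulos, S. Bates, M. Jordan and R. J. Tibshirani. Class-conditional conformal prediction with many classes. *NeurIPS*, 2023.

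[8] T. Ding, J.-B. Fermanian and J. Salmon. Conformal prediction for long-tailed classification. *ICLR*, 2026.

[9] A. Bhattacharyya, T. Ding and R. F. Barber. Conformal prediction with macro-coverage guarantees. arXiv:2606.28598, 2026.

[10] M. Sadinle, J. Lei and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

[11] H. Lee, J. Kim, E. Jadamba, S. Choi and H. Shin. Split conformal prediction with label-shift-adjusted Bayesian scores. arXiv:2609.12386, 2026.

[12] W. Han, L. Qu, T. Zhou, Z. Li and L. Liang. The label complexity of useful class-conditional prediction sets under distribution shift. arXiv:2607.18088, 2026.

[13] R. Isaev, A. Conrad, D. Belomestny, E. Moulines and S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929, 2026.

[14] Z. Sun, D. Song and A. Hero. Minimum-risk recalibration of classifiers. *NeurIPS*, 2023.

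[15] A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory*, 2019.

[16] K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 1954.

[17] Y. Romano, M. Sesia and E. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.

[18] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[19] D. Nanongkai, A. Das Sarma, A. Lall, R. Lipton and J. Xu. Regret-minimizing representative databases. *PVLDB*, 2010.

[20] Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

[21] C. Aliprantis and K. Border. *Infinite Dimensional Analysis*, 3rd edition. Springer, 2006.

[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

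## A Identifiability of the importance weights

Our lower bounds give the method the true weights. Those in Theorems 1 and 2 also persist when some classifier has an invertible confusion matrix, the condition under which the weights are estimated in [1, 20]. To see this, modify an example so that, independently with probability $\lambda$, the feature is replaced by a new symbol naming the label. The classifier that reads this symbol, and otherwise outputs label 1, has conditional confusion matrix $\lambda I+(1-\lambda)e_1\mathbf 1^\top$. This matrix is invertible.

For Theorem 1 with $\alpha\le1/8$, take $\lambda=3/4$ and start from the example for $(4\alpha,4\delta)$. The oracle size at level $\alpha$ remains at most $s$. A rule with error at most $\alpha+\delta$ has error at most $4(\alpha+\delta)$ given that the label is not revealed. Quadrupling $\alpha$ and $\delta$ at most halves $R$, so the lower bound loses a factor of at most 8.

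For Theorem 2, the modification replaces $\varepsilon$ by $\varepsilon/(1-\lambda)$. For small $\lambda$ this preserves the strict inequality $\varphi(j)>t-1$ used in Appendix C.1, and hence the exponent.

## B Conformal classification

### B.1 Duality

Define the *cost* of label $y$ at price $\lambda\ge0$ as
$$Q(y\in C_\tau(X,U))+\lambda\,Q(Y=y,\ y\notin C_\tau(X,U)).$$
It depends on $\tau$ only through $\tau(y)$. The costs sum to $\mathrm{size}_q(C_\tau)+\lambda\,\mathrm{err}_q(C_\tau)$. Let $L(\lambda)$ be the infimum of this sum over deterministic $\tau$.

**Lemma 1.** *For $a>0$, $S_r(q,a)=\max_{\lambda\ge0}\{L(\lambda)-\lambda a\}$, and the maximum is attained at some $\lambda\le K/a$.*

*Proof.* Averaging over a feasible random $\tau$ gives $S_r(q,a)\ge L(\lambda)-\lambda a$ for all $\lambda\ge0$. Random thresholds can be mixed, so $S_r(q,\cdot)$ is convex. It is also nonincreasing, with values in $[0,K]$ on $[0,\infty)$. Let $-\lambda$ be a subgradient at $a$. Every $\tau$ then satisfies
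$$\mathrm{size}_q(C_\tau)\ge S_r(q,a)-\lambda(\mathrm{err}_q(C_\tau)-a),$$
which gives the reverse inequality. Taking $\tau\equiv\infty$ shows that $\lambda a\le K$. ∎

### B.2 Proof of the upper bound in Theorem 1

Let $\mu=\sum_yP_y$ and $\ell_y=dP_y/d\mu$. For $\gamma\in\Delta_K$, write $\nu=\sum_z\gamma(z)\ell_z$, and use the same letter for the probability measure with this density. The score (2) is $\nu/\ell_y$, set to $\infty$ where $\ell_y=0$. For $0\le\tau<\infty$, its level sets are
$$A_y(\tau)=\{\ell_y>0,\ \nu\le\tau\ell_y\}.$$

**Lemma 2.** *For every $v\in(0,1]$ there are $\gamma\in\Delta_K$ and measurable $\phi_1,\dots,\phi_K:\mathcal X\to[0,1]$ such that:*

*(a) $\sum_y\mathbb E_Q\phi_y(X)\le Kv$ for every $q\in\Delta_K$;*

*(b) if $\nu(A_y(\tau))\le v$, then $\phi_y=1$ $\mu$-almost everywhere on $A_y(\tau)$.*

*Proof.* The set $Z=\{(\int\phi\,dP_z)_{z\in\mathcal Y}:0\le\phi\le1\}$ is compact and convex (Appendix D), and contains $0$. On $\Delta_K\times Z^K$, map $(\gamma,a^1,\dots,a^K)$ to the set of all $(\tilde\gamma,\tilde a^1,\dots,\tilde a^K)$ with
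$$\tilde\gamma\in\arg\max_{\gamma'\in\Delta_K}\sum_y\langle\gamma',a^y\rangle,\qquad \tilde a^y\in\arg\max\{a_y:\ a\in Z,\ \langle\gamma,a\rangle\le v\}.$$
The constraint set on the right has a closed graph in $\gamma$. It is also lower hemicontinuous: if $a$ is feasible for $\gamma$ and $\gamma_n\to\gamma$, then $va/\max\{v,\langle\gamma_n,a\rangle\}$ is feasible for $\gamma_n$ and tends to $a$. All the sets of maximizers are nonempty and convex, so the theorems of Berge and Kakutani give a fixed point. There,
$$\max_z\sum_ya^y_z=\sum_y\langle\gamma,a^y\rangle\le Kv.$$
Choose $\phi_y$ representing $a^y$. Averaging over $z\sim q$ gives (a).

For (b), note that $\phi_y$ maximizes $\int\phi\,dP_y$ subject to $\int\phi\,d\nu\le v$. Let $A=A_y(\tau)$ and suppose the claim fails. Raising $\phi_y$ to 1 on $A$ increases the objective by some $G>0$, and increases $\int\phi_y\,d\nu$ by at most $\tau G$. By optimality the constraint is now violated, by an amount $e\in(0,\tau G]$.

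Since $\nu(A)\le v$, we can restore the constraint by scaling $\phi_y$ down on $A^c$ so as to remove $\nu$-mass $e$. On $A^c$ we have $\tau\ell_y\le\nu$, strictly where $\nu>0$. The scaling therefore lowers the objective by less than $e/\tau\le G$. This contradicts optimality. ∎

Now let $q\in\mathcal Q_\kappa$, and let $C^\star$ have size at most $s$ and error at most $\alpha$ under $q$. We choose the score according to which term attains $R$. The case $R=K$ is trivial.

*The term $\kappa s$.* Use the posterior score, and put $\bar w=\max_yw(y)$. As in [8, 10], pointwise minimization shows that the threshold rule $\{y:\lambda w(y)\pi_y(x)\ge\bar w\}$ minimizes $\bar w\,\mathrm{size}_p+\lambda\,\mathrm{err}_q$ among all prediction sets. Since $\bar w/\kappa\le dQ_X/dP_X\le\bar w$,
$$L(\lambda)\le\bar w\,\mathrm{size}_p(C^\star)+\lambda\alpha\le\kappa s+\lambda\alpha.$$
Lemma 1 gives $S_r(q,\alpha+\delta)\le\kappa s$.

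*The last two terms.* Use the score (2), with $\gamma$ from Lemma 2 at $v=R/K$. Given $\lambda$, put $A_y=A_y(\lambda vq(y))$ and
$$b_y=\int\min\{\lambda q(y)\ell_y,\ \nu/v\}\,d\mu=\lambda q(y)P_y(A_y^c)+\nu(A_y)/v.$$
If $b_y\ge1$, take $\tau(y)=\infty$, at cost $1\le b_y$. Otherwise take $\tau(y)=\lambda vq(y)$. In that case $\nu(A_y)<v$, so by (b) the cost is at most $\mathbb E_Q\phi_y(X)+b_y$. By (a),
$$L(\lambda)\le Kv+\sum_yb_y.\tag{4}$$

Write $q_X=\sum_yq(y)\ell_y$. At each $(x,u)$,
$$\sum_y\min\{\lambda q(y)\ell_y,\nu/v\}\le\lambda\sum_{y\notin C^\star}q(y)\ell_y+\min\{\lambda q_X,\ |C^\star|\nu/v\}.$$
Bound the last minimum by the geometric mean, integrate over $(x,u)$, and apply Cauchy–Schwarz. This yields
$$\sum_yb_y\le\lambda\alpha+\sqrt{\lambda s/v}.\tag{5}$$
By Lemma 1, (4) and (5),
$$S_r(q,\alpha+\delta)\le Kv+\max_{0\le\lambda\le K/\alpha}\Big\{\sqrt{\lambda s/v}-\lambda\delta\Big\}\le R+\min\Big\{\sqrt{\frac{K^2s}{\alpha R}},\ \frac{Ks}{4\delta R}\Big\}.$$
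When $R$ equals its third or fourth term, the right side is at most $2R$. ∎

### B.3 Proof of the lower bound in Theorem 1

The main examples in this appendix share two components. The first is a feature value $0$, emitted with probability one by a *background* label and by $J$ *rare* labels. The rare labels make extra coverage expensive.

The second is a set of $k$ *contested* labels. Each comes with two probability measures on $\mathcal X$: one, $H_y$, on which including it is expensive, and one, $G_y$, on which the oracle includes it. Define
$$\mathrm{adv}(y)=\sup_\tau\{G_y(y\in C_\tau)-H_y(y\in C_\tau)\},$$
where the probabilities also average over $U$.

**Lemma 3.** *Let $\beta>0$ and $\beta'\ge0$. Suppose that $Q(X=0)\ge1/4$, that the rare labels share target mass $m=\alpha-\beta/2-\beta'$ equally, and that $k\alpha\le\beta J$. Suppose also that, for each contested $y$,*
$$Q_X\ge\tfrac14H_y,\qquad Q(X\in\cdot\,,Y=y)\ge\tfrac{\beta}{2k}(H_y+G_y).$$
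*Then*
$$S_r(q,\alpha+\delta)\ge\frac18\sum_{y\text{ contested}}(1-\mathrm{adv}(y))-\frac{k(\beta'+\delta)}{4\beta}.\tag{6}$$

*Proof.* Take $\lambda=k/(4\beta)$. A rare label costs at least $\min\{Q(X=0),\lambda m/J\}=\lambda m/J$. A contested label, included with probability $\phi_H$ under $H_y$ and $\phi_G$ under $G_y$, costs at least
$$\tfrac14\phi_H+\tfrac18(2-\phi_H-\phi_G)\ge\tfrac18(2-\mathrm{adv}(y)).$$
All other costs are nonnegative. Subtract $\lambda(\alpha+\delta)=\lambda m+k/8+\lambda(\beta'+\delta)$ from the total and apply Lemma 1. ∎

*The case $R<900s$.* Let $X$ be constant, put $n_0=\min\{K,\lfloor s\rfloor\}\ge R/1800$, and take
$$p=q=(1-\alpha)\,\mathrm{Unif}\{1,\dots,n_0\}+\alpha\,\mathrm{Unif}(\mathcal Y).$$
Then $S^\star(q)\le n_0\le s$. No label has mass above $1/n_0$, so every feasible rule has size at least $(1-\alpha-\delta)n_0\ge R/6400$.

*Parameters for $R\ge900s$.* Set
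$$k_0=\frac R{100},\qquad \beta=\max\Big\{16\delta,\frac{2k_0\alpha}K\Big\},\qquad d=\Big\lfloor\min\Big\{k_0,\frac s{4\beta}\Big\}\Big\rfloor,$$
$$N=1+\lfloor k_0/d\rfloor,\qquad k=(N-1)d,\qquad \rho=s/k.$$
Then $\beta\le\alpha/50\le1/100$ and $d\ge\lfloor9s\rfloor\ge8s$. Also $k_0/2\le k\le k_0$, $(N-1)\rho=s/d\le1/8$ and $1/\rho\le\kappa$. By the definition of $R$,
$$Nk\le\frac{2k_0^2}d\le\max\Big\{4k_0,\ \frac{256\,\delta k_0^2}s,\ \frac{32\,\alpha k_0^3}{Ks}\Big\}\le\frac K2.$$

*Distributions.* Let $\mathcal X=\{0,1,\dots,N\}$. Form the multigraph on $\{1,\dots,N\}$ with $d$ edges between each pair of vertices, so that all degrees equal $k$. Each vertex is a label that emits itself. Each edge is a label that emits a uniformly chosen endpoint. Together with the background label, this uses $N+Nk/2+1\le Nk\le K/2$ labels. The remaining $J\ge K/2$ labels are rare, so $k\alpha\le\beta J$.

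For each vertex $a$, the target $q^a$ assigns:

- mass $1/4$ to $a$, and $\rho/4$ to each other vertex;
- mass $\beta/k$ to each edge at $a$;
- mass $\rho\beta/k$ to each other edge, for a total of $\beta'=\rho\beta(N-2)/2\le\beta/16$;
- total mass $m=\alpha-\beta/2-\beta'>0$ to the rare labels, shared equally;
- the remainder to the background label.

The vertices have total mass at most $9/32$. Hence the remainder is at least $1-9/32-\alpha-\beta/2>0$, and $Q(X=0)\ge1-9/32-2\beta>1/4$.

To define $p$, multiply the masses of $a$ and of its edges by $\rho$ and normalize. The result does not depend on $a$. The weights $q^a/p$ take two values with ratio $1/\rho$, so $q^a\in\mathcal Q_\kappa$.

*The oracle.* Under $q^a$, predict the background label at $0$ and the label $a$ at $a$. At any other vertex $b$, predict $b$ together with the $d$ edges joining $a$ and $b$. The error is $m+\beta/2+\beta'=\alpha$. The size is
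$$1+d\Big(\frac{(N-1)\rho}4+\frac\beta2+\beta'\Big)\le1+\frac s4+d\beta\le1+\frac s2\le s.$$

*An arbitrary score.* Under $q^a$, declare the edges at $a$ contested. For an edge $e$ joining $a$ and $b$, let $H_e$ and $G_e$ be the point masses at $a$ and $b$, and write $\mathrm{adv}_a(e)$ for its advantage. We claim that
$$\mathrm{adv}_a(e)+\mathrm{adv}_b(e)\le1.\tag{7}$$
Let $(\phi_a,\phi_b)$ and $(\phi'_a,\phi'_b)$ be the inclusion probabilities of $e$ at its endpoints under two thresholds. Then
$$(\phi_b-\phi_a)+(\phi'_a-\phi'_b)=(\phi'_a-\phi_a)-(\phi'_b-\phi_b).$$
By nestedness, the two differences on the right both lie in $[0,1]$ or both lie in $[-1,0]$. This proves (7).

Summing (7) over the $Nk/2$ edges shows that some vertex $a$ has $\sum_{e\ni a}\mathrm{adv}_a(e)\le k/2$. Since $\beta'+\delta\le\beta/8$, Lemma 3 gives
$$S_r(q^a,\alpha+\delta)\ge\frac k{16}-\frac k{32}\ge\frac R{6400}.\qquad∎$$

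### B.4 Proofs of the propositions

**Proof of Proposition 1.** *Upper bounds.* Only the posterior score needs an argument. For uniform $p$ we have $\ell_y=\pi_y$ and $\mu(\mathcal X)=K$. Consider the threshold rule $C=\{y:q(y)\pi_y(x)\ge\theta\}$. By Cauchy–Schwarz,
$$|C|\sqrt\theta\le\sum_y\sqrt{q(y)\pi_y(x)}\le1.$$
If $C^\star$ is the oracle set, then
$$\mathrm{err}_q(C)\le\alpha+\mathbb E_U\int\min\{q_X,\theta|C^\star|\}\,d\mu\le\alpha+\sqrt{2K\theta},$$
by the same steps as in (5). With $\theta=K^{-3/2}$, Lemma 1 gives $S_r(q,\alpha)\le(1+\sqrt2/\alpha)K^{3/4}$.

*Lower bounds.* Let $K$ be large. For integers $N,d,F$ chosen below, put $k=Nd$, $\beta=2k\alpha/K$ and $b=2\beta$. The features are $0$, a point $*$, $N$ shared points, and one private point per contested label.

Assign $d$ contested labels to each shared point. Each emits $*$ with probability $b$, its shared point with probability $b$, and its private point otherwise. One *hub* label always emits $*$. Each shared point has $F$ *filler* labels that always emit it. Add a background label, and let all remaining labels be rare.

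The target gives mass $1/4$ to the hub, $1/(4k)$ to each contested label, $\alpha-\beta/2$ in total to the rare labels, nothing to the fillers, and the remainder to the background. Both parameter choices below have $J\ge K/2$ and $db\le1/2$.

Predict the background at $0$, the hub at $*$, and at each other point the contested labels that can emit it. This has error $\alpha$ and size at most $1+d\beta/2\le2$. Lemma 3 applies with $\beta'=\delta=0$, with $H_y$ concentrated at $*$ and $G_y$ at the shared point of $y$. The source posterior of a contested label is $b/(1+kb)$ at $*$ and $b/(F+db)$ at its shared point.

For the posterior score, take $N=\lfloor\sqrt K/4\rfloor$, $d=\lfloor K^{1/4}\rfloor$ and $F=\lfloor\sqrt K\rfloor$. Then $1+kb\le1+\sqrt K/8\le F$. A contested label that is included at its shared point is therefore also included at $*$. So $\mathrm{adv}(y)=0$, and (6) gives $S_r(q,\alpha)\ge k/8=\Omega(K^{3/4})$.

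For the adaptive score, take $N=\lfloor K/10\rfloor$ and $d=F=1$, so that $b\le1/5$ and $kb\to\infty$. At its shared point, a contested label has score at least $1/(1+b)\ge5/6$. Hence
$$1-\mathrm{adv}(y)\ge\mathbb P\big(r(*,y,U)\le5/6\big).$$
However ties are treated, at least $\lfloor k/2\rfloor$ contested labels have score at most $(1+kb/2)/(1+kb)<5/6$ at $*$. Thus $S_r(q,\alpha)\ge\lfloor k/2\rfloor/8=\Omega(K)$. ∎

**Proof of Proposition 2.** Put $N=2\lfloor K/8\rfloor$, $k=\lfloor\sqrt K\rfloor$, $\beta=2k\alpha/K$ and $\mathcal X=\{0,\dots,N\}$. Each $x\ge1$ has a vertex label that emits it. The $k$ contested labels emit a uniform point of $\{1,\dots,N\}$. Add a background label and $J\ge K/2$ rare labels.

For $T\subset\{1,\dots,N\}$ of size $N/2$, the target $q^T$ spreads mass $1/4$ evenly over the vertices in $T$, mass $\beta$ over the contested labels, and mass $\alpha-\beta/2$ over the rare labels. The remainder goes to the background. Predict the background at $0$, the vertex at each point of $T$, and all contested labels elsewhere. This has error $\alpha$ and size at most $1+k\beta/2\le2$. Lemma 3 applies with $H$ uniform on $T$ and $G$ uniform on $\{1,\dots,N\}\setminus T$.

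Fix a score and a contested label. Its vectors of inclusion probabilities $\phi\in[0,1]^N$ increase coordinatewise with the threshold. Group them by which of eight intervals of length $1/8$ contains their mean, and pick one representative per nonempty group. Vectors in one group have mean absolute difference at most $1/8$. So for every $T$, their values of $\mathbb E_G\phi-\mathbb E_H\phi$ differ by at most $1/4$.

Draw $T$ by independently picking one point from each of $N/2$ fixed pairs. For each representative, Hoeffding's inequality gives
$$\mathbb P(\mathbb E_G\phi-\mathbb E_H\phi>1/4)\le e^{-N/64}.$$
For large $K$ we have $8k\,e^{K/300}e^{-N/64}<1$. Some $T$ therefore has $\mathrm{adv}(y)\le1/2$ for all contested labels and all scores in the family, and (6) gives $S_r(q^T,\alpha)\ge k/16$. ∎

## C Calibration

Throughout this appendix, $c=\kappa-1$.

### C.1 Proof of the lower bound in Theorem 2

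If $X=Y$ is uniform and $q=p$, then $M$ bins give accuracy at most $M/K$. Hence $M\ge(1-\varepsilon)K$, which settles the case $D=0$.

Otherwise, let $t=\lceil D\rceil$ and let the integer $j$ attain $D$. Then $j>\varphi(j)>t-1$, so $j\ge t$. By adjusting $c_1$ we may assume $K\ge j$. Partition $\mathcal Y$ into $j$ blocks, each of size at least $B=\lfloor K/j\rfloor$. Let $X_1,\dots,X_j$ be independent and uniform on their blocks, and put $X=(X_1,\dots,X_j)$. Let $Y=X_I$ for an independent uniform index $I$.

Target $i$ has weights proportional to $\kappa$ on block $i$ and to 1 elsewhere. It leaves the law of $X$ unchanged. Its posterior gives $\kappa/(j+c)$ to $X_i$ and $1/(j+c)$ to each other entry. A classifier $\psi_i$ therefore has regret at least $\frac c{j+c}\mathbb P(\psi_i(X)\ne X_i)$.

Suppose each $\psi_i$ has regret at most $\varepsilon$ on target $i$, and let $Z=\#\{i:\psi_i(X)=X_i\}$. Then
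$$\mathbb EZ\ge j\Big(1-\frac{\varepsilon(j+c)}c\Big)=\varphi(j),\qquad\text{so}\qquad\mathbb P(Z\ge t)\ge\frac{\varphi(j)-t+1}j.$$
By a union bound, some set $T$ of $t$ indices satisfies
$$\mathbb P\big(\psi_i(X)=X_i\text{ for all }i\in T\big)\ge\theta:=\frac{\varphi(j)-t+1}{j\binom jt}>0.\tag{8}$$
If every $\psi_i$ is a function of the bin, the vector $(\psi_i(X))_{i\in T}$ takes at most $M$ values. Each value of $X_T=(X_i)_{i\in T}$ has probability at most $B^{-t}$. Hence $M\ge\theta\lfloor K/j\rfloor^t$. ∎

### C.2 Proof of the upper bound in Theorem 2

**Lemma 4.** *Let $t\ge\max\{1,D\}$ be an integer. For every $\pi\in[0,\infty)^K$ there is a random nonempty set $T$ of at most $t$ labels such that, for all $w\in[1,\kappa]^K$,*
$$\max_yw_y\pi_y-\mathbb E\max_{y\in T}w_y\pi_y\le\varepsilon\langle w,\pi\rangle.$$

*Proof.* The case $\pi=0$ is trivial, so by homogeneity assume $\sum_y\pi_y=1$.

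*Step 1: reduction to a finite game.* Let $m_T=\max_{y\in T}\pi_y$ and $E=\{y:\kappa\pi_y\ge\max_z\pi_z\}$. It suffices to find a random $T$ with
$$\mathbb E\big[\mathbf 1\{y\notin T\}(\kappa\pi_y-m_T)\big]\le\varepsilon(1+c\pi_y)\quad\text{for all }y\in E.\tag{9}$$
Indeed, given $w$, let $y$ maximize $w_y\pi_y$, so that $y\in E$. The shortfall is zero if $y\in T$, and otherwise is at most $w_y\pi_y-m_T\le\frac{w_y}\kappa(\kappa\pi_y-m_T)$. Moreover,
$$\langle w,\pi\rangle\ge w_y\pi_y+1-\pi_y\ge\frac{w_y}\kappa(1+c\pi_y).$$

By the minimax theorem, it is enough to satisfy each average of the inequalities (9) with a deterministic $T$. Let $\xi$ be a probability vector supported on $E$. After rearranging, we need a set $T$ with
$$\kappa\sum_{y\in T}\xi_y\pi_y+(1-\xi(T))\,m_T\ \ge\ \sum_y\pi_y\big[(\kappa-\varepsilon c)\xi_y-\varepsilon\big].\tag{10}$$
If $\xi$ has at most $t$ nonzero entries, its support works, because the averaged left side of (9) vanishes. Assume it has more.

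*Step 2: a linear lower bound.* By continuity there is $\beta\in(0,1/t]$ such that the $t$ largest of the numbers $b_y=\max\{\xi_y,\beta\}$ sum to 1. Put $H=\{y:\xi_y>\beta\}$ and $k=|H|$. The $t$ largest $\xi_y$ sum to less than 1, so $k<t$. It follows that $\xi(H^c)=(t-k)\beta$.

Every $T$ of size $t$ satisfies $1-\xi(T)\ge\sum_{y\in T}(b_y-\xi_y)$, and these summands are nonnegative. Define
$$v_y=\pi_y(c\xi_y+b_y),\qquad a_y=\frac{(\kappa-\varepsilon c)\xi_y-\varepsilon}{c\xi_y+b_y}\le1.$$
The left side of (10) is then at least $\sum_{y\in T}v_y$, and the right side equals $\sum_ya_yv_y$. So the labels with the $t$ largest $v_y$ satisfy (10), provided that
$$\sum_y\max\{a_y,0\}\le t.\tag{11}$$

*Step 3: proof of (11).* For $y\in H$ we have $a_y=1-\varepsilon(c+1/\xi_y)/\kappa\le1-\varepsilon$. Let $S=\{y\notin H:a_y>0\}$. If $S$ is empty, (11) follows. Otherwise put $j=|S|\,t/(t-k)$.

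The function $x\mapsto\frac{(\kappa-\varepsilon c)x-\varepsilon}{cx+\beta}$ is increasing and concave on $[0,\infty)$. The average of $\xi_y$ over $S$ is at most $t\beta/j$. Jensen's inequality and $t\beta\le1$ give
$$\sum_{y\in S}a_y\le(t-k)\,\frac{\kappa-\varepsilon c-\varepsilon j/(t\beta)}{1+ct/j}\le(t-k)\,\frac{j+c\varphi(j)}{j+ct}.$$
If $\varphi(j)\le t$, the right side is at most $t-k$, and (11) holds.

If $\varphi(j)>t$, then $j>t$, and $j$ is not an integer because $D\le t$. The latter forces $k\ge1$. By (3), $c(\varphi(j)-t)\le\varepsilon/4$, so the right side is at most $t-k+\varepsilon/4$. The sum in (11) is then at most $k(1-\varepsilon)+t-k+\varepsilon/4\le t$. ∎

We now turn the random lists into a deterministic partition. Let $t=\lfloor D\rfloor+1$. Since $D$ is continuous in $\varepsilon$, Lemma 4 applies with this $t$ at some tolerance $\varepsilon'\in(0,\varepsilon)$. Set
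$$\zeta=\frac{\varepsilon-\varepsilon'}{\kappa+4},\qquad \Lambda=\lceil\kappa/\zeta\rceil,\qquad \omega_0=\frac{\zeta^2}{\kappa^2K\log\Lambda}.$$
Round each coordinate of $\pi(x)$ down to a multiple of $\zeta$, and call the resulting vector $z$ the *type* of $x$. There are finitely many types. Let $\omega_z$ be the source probability of type $z$.

Each type with $\omega_z>\omega_0$ gets its own bin. For every other type, draw $T_z$ from Lemma 4 applied to $z$, independently across types. Assign that type to the bin named by the list $((y,z_y))_{y\in T_z}$. The number of bins is at most
$$1/\omega_0+\big(K(1+1/\zeta)\big)^t\le c_2K^t.$$

For $w\in[1,\kappa]^K$, define
$$\Gamma(w)=\sum_{z:\ \omega_z\le\omega_0}\omega_z\Big(\max_yw_yz_y-\max_{y\in T_z}w_yz_y\Big),\qquad W(w)=\mathbb E_P\langle w,\pi(X)\rangle\ge1.$$
Lemma 4 gives $\mathbb E\Gamma(w)\le\varepsilon'W(w)$. The summands of $\Gamma(w)$ are independent and lie in $[0,\kappa\omega_z]$. By Hoeffding's inequality,
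$$\mathbb P\big(\Gamma(w)>\varepsilon'W(w)+\zeta\big)\le e^{-2\zeta^2/(\kappa^2\omega_0)}=\Lambda^{-2K}.$$
The cube $[1,\kappa]^K$ has a $\zeta$-net in the supremum norm with at most $\Lambda^K$ points. In that norm, $\Gamma$ is 2-Lipschitz and $W$ is 1-Lipschitz. Some realization of the lists therefore satisfies $\Gamma(w)\le\varepsilon'W(w)+4\zeta$ for all $w$. Fix it.

Given $q\in\mathcal Q_\kappa$, rescale its weights to lie in $[1,\kappa]^K$. In each bin, predict the label $\hat y$ that maximizes $w_yz_y$ among the coordinates recorded by the bin. Rounding lowers each $w_y\pi_y$ by at most $\kappa\zeta$, so the regret is
$$\frac{\mathbb E_P[\max_yw_y\pi_y(X)-w_{\hat y}\pi_{\hat y}(X)]}{W(w)}\le\frac{\kappa\zeta+\Gamma(w)}{W(w)}\le\varepsilon'+(\kappa+4)\zeta=\varepsilon.\qquad∎$$

### C.3 Sample size bounds

**The bounds of Section 3.1.** Consider a bin of source probability $\omega$ that receives $N$ points, and let an empty bin output any fixed vector in $\Delta_K$. Given $N$, the expected $\ell_1$ error of the bin's frequencies is at most $2\sqrt{K/(N+1)}$. Since $\mathbb E[1/(N+1)]\le1/(n\omega)$, the $\omega$-weighted sum of these errors over $K$ bins has expectation at most $\sum2\sqrt{K\omega/n}\le2K/\sqrt n$.

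This sum bounds $\mathrm{CE}_P$ by Jensen's inequality. With weights rescaled to $[1,\kappa]$, choosing the top label from the estimated frequencies loses at most $\kappa$ times the $\ell_1$ error in each bin. This gives the regret bound.

**Proof of Theorem 3.** Take the source $P$ of Appendix C.1, where now $j\ge t\ge2$, and let $f$ be its posterior. The derivation of (8) remains valid when probabilities also average over the sample and the recalibrator's randomness. So by property 2, there are a set $T$ of $t$ indices and a map $\Psi$ such that, under sampling from $P$,
$$\mathbb P\big(\Psi(h(X))=X_T\big)\ge\theta.$$

Attach independent uniform signs $\sigma(v)\in\{-1,1\}$ to the possible values $v$ of $X_T$. Define $P^\sigma$ as $P$, except that
$$P^\sigma(I=1\mid X)=\frac{1+\sigma(X_T)}j,\qquad P^\sigma(I=2\mid X)=\frac{1-\sigma(X_T)}j.$$
Run the recalibrator with the same $f$ on a sample from $P^\sigma$. Let $\mathcal E$ be the event that the $n$ observed values of $X_T$ are distinct. Averaged over $\sigma$, the law of the sample agrees on $\mathcal E$ with its law under $P$. Given the sample and $h$, the signs at unobserved values remain independent and uniform.

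For $z$ in the range of $h$, let $\bar z$ be the mass that $z$ puts on block 1. Summing over the labels of that block gives
$$\mathrm{CE}_{P^\sigma}(h)\ge\sum_z\Big|\sum_v\Big(\frac{1+\sigma(v)}j-\bar z\Big)P_X(h=z,\ X_T=v)\Big|.$$
Suppose $\Psi(z)$ is an unobserved value of $X_T$. Average the term for $z$ over the single sign $\sigma(\Psi(z))$. Since $(|a+b|+|a-b|)/2\ge|b|$, the result is at least $P_X(h=z,\ X_T=\Psi(z))/j$. Therefore
$$\mathbb E_\sigma\mathbb E\,\mathrm{CE}_{P^\sigma}(h)\ge\frac1j\,\mathbb P\big(\mathcal E,\ \Psi(h(X))=X_T,\ X_T\text{ unobserved}\big)\ge\frac{\theta-n^2B^{-t}}j.$$
Here the probability refers to sampling from $P$, and the last step uses a union bound with $\binom n2+n\le n^2$.

Property 1 with $\eta=\theta/(2j)$ now forces $n\ge\sqrt{\theta/2}\,\lfloor K/j\rfloor^{t/2}$. ∎

## D Auxiliary results

The proofs use the following standard facts. See [21] for the theorems behind the first three, and [22] for the last.

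**Compactness.** For probability measures $P_1,\dots,P_K$, the set $\{(\int\phi\,dP_z)_z:0\le\phi\le1\}$ is compact and convex. It is the continuous linear image of a weakly compact convex subset of $L^2(\sum_zP_z)$.

**Berge's maximum theorem.** Suppose a continuous objective is maximized over a continuous correspondence with nonempty compact values in a Euclidean space. Then the correspondence of maximizers has nonempty values and a closed graph.

**Kakutani's theorem.** A correspondence from a nonempty compact convex subset of a Euclidean space to itself, with nonempty convex values and a closed graph, has a fixed point.

**Von Neumann's minimax theorem.** For a finite matrix $A$, $\min_\omega\max_\xi\xi^\top A\omega=\max_\xi\min_\omega\xi^\top A\omega$, where $\xi$ and $\omega$ range over probability vectors.

**Hoeffding's inequality.** If independent variables $Z_i$ lie in intervals of lengths $l_i$, then for $x>0$,
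$$\mathbb P\Big(\sum_i(Z_i-\mathbb EZ_i)\ge x\Big)\le\exp\Big(-2x^2\Big/\sum_il_i^2\Big).$$
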